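# A SHARPER LOWER BOUND ON THE ERROR IN NONREGULAR REGRESSION TYPE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let the response at $x$ have law $P_{x,\theta(x)}$, with $\theta$ in a metric space, and suppose that the Kullback information between $P_{x,s}$ and $P_{x,t}$ is at most $A|s-t|^K$, $1<K<2$. In the lower bound of Yatracos (1988), a difference $g$ between two functions is charged $|g|^K$ at each observation. We reduce the charge to $\min\{|g|^K,\sigma^{K-2}g^2\}$, where $\sigma$ is the standard deviation of a random perturbation that the data cannot resolve. This holds for every such family, design, class and distance, without logarithmic loss. Companion bounds cover Hellinger conditions, and matching upper bounds are given. In additive and partially linear models the gain is a power of $n$.

*AMS subject classification.* Primary 62G08; secondary 62C20, 62B10.

*Key words and phrases.* Minimax risk, Fano's lemma, nonregular family, less noisy channel, van Trees inequality.

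**1. Introduction.** A regression type problem is given by independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, where the $X_i$ are random or fixed and the law of $Y_i$ given $X_i=x$ is $P_{x,\theta(x)}$. The unknown function $\theta$ belongs to a class $\Theta$, and the error is measured by a distance $\rho$. Yatracos (1988, Theorem 1) applied Fano's lemma to a finite subset of $\Theta$ and bounded the minimax risk from below through the Kullback informations between its elements. If the information between $P_{x,s}$ and $P_{x,t}$ is $O(|s-t|^K)$, his theorem gives the order $n^{-q/(Kq+d)}$ for $q$-smooth functions on $[0,1]^d$ in $L_r$.

For regular families, where $K=2$, bounds of this kind are sharp in $L_2$ over very general classes [Yang and Barron (1999), Zhao and Yang (2023), Li, Yi and Neykov (2025)]. For $K<2$ they give the right order for a single smooth function with one-sided errors [Jirak, Meister and Reiß (2014)]. They can fail for other losses. In boundary models with $K=d=1$, the integral of $\theta$ is estimable at the rate $n^{-(q+1/2)/(q+1)}$ and no faster, although pairwise comparisons suggest $n^{-1}$ [Korostelev and Tsybakov (1993), Gayraud (1997), Reiß and Selk (2017)]. These are the closest earlier results. Their lower bounds use perturbations with disjoint supports, so that the posterior factorizes. That argument does not reach a parameter acting on all observations at once, such as the slope in a partially linear model.

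We will show that the phenomenon is general. Averaging over a Gaussian perturbation of standard deviation $\sigma(x)$ makes the whole experiment behave like a regular one, with Fisher information at most $C\sigma(x)^{K-2}$ per observation. This holds in every direction, although the perturbation may have far fewer than $n$ degrees of freedom and no independence structure. The result is a stronger form of Yatracos' theorem (Theorem 1), and a van Trees inequality valid for every norm (Theorem 2). Theorem 3 identifies an essentially most informative family for arbitrary classes and all $0<K<2$. Theorem 4 shows that for $1<K<2$ our bound is attained up to constants on every bounded ellipsoid and for every sampling distribution. As an application, we find that the oracle property of additive models [Horowitz, Klemelä and Mammen (2006)] fails for nonregular families. With uniform errors and a Lipschitz nuisance function of one variable, a slope is estimable at the rate $n^{-3/4}$, up to logarithms, rather than $n^{-1}$.

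Testing between mixtures is Le Cam's idea [Le Cam (1986)]; the difficulty is to bound the divergence between them. We first replace each response by a noisy reading of $\theta(X_i)$ with random precision. The comparison is in the "less noisy" order of Körner and Marton (1977), whose product property and $\chi^2$ form are in Polyanskiy and Wu (2017) and Makur and Polyanskiy (2018). We then hide a shift of $\theta$ inside the perturbation by running the projection method of Kaczmarz (1937) through the readings, the most precise ones last. Our condition on the perturbation is a one-sided form of the equation of Lewis (1978) for subspaces of $L_K$.

We should also mention related work. The Fisher information of smoothed noise is used for a single location parameter by Gupta, Lee, Price and Valiant (2022). Information inequalities for irregular models are given by Lin, Martin and Yang (2019) and Takatsu and Kuchibhotla (2024). Linear regression with uniform errors is studied by Yi and Neykov (2024), and the regular analogue of Theorem 4 by Pathak, Wainwright and Xiao (2024).

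**2. Conditions. Tools. The results.** All sample spaces are standard Borel, $n\ge4$, and $\mu$ is the sum of the laws of the $X_i$. The elements of $\Theta$ take values in $[-1,1]$. For $|t|>1$ we set $P_{x,t}=P_{x,\operatorname{sign}t}$. The distance $\rho$ may be a pseudometric, estimators may be randomized, and
$$R_n=\inf_{\hat T}\sup_{\theta\in\Theta}E_\theta\,\rho(\hat T,\theta).$$
Write $D(P,Q)$ for the Kullback information and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use one of the following conditions, for all $x,s,t$:

(D) $\;D(P_{x,s},P_{x,t})\le A|s-t|^K$;

(H) $\;h^2(P_{x,s},P_{x,t})\le A|s-t|^K$.

Condition (D) is that of Yatracos, and it implies (H). The uniform and exponential laws of his Example 2 satisfy only (H), since their Kullback information is infinite in at least one direction. Unless stated otherwise, the positive constants $c,C,c_0,c_1,\alpha_0$ depend only on $A$ and $K$.

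Let $f_0(z)=\pi^{-1}\cos^2(z/2)$ for $|z|\le\pi$. Like the standard normal density, it has Fisher information 1.

DEFINITION. A *perturbation* is a random function $V=\xi\cdot\phi$. Here $\phi=(\phi_1,\dots,\phi_m)$ is a vector of bounded functions, and the $\xi_k$ are independent, either all standard normal or all with density $f_0$. Put $\sigma(x)=|\phi(x)|$ and
$$\lambda(V)=\max\Big\{\sup_{|u|\le1}\int_{\sigma>0}\sigma^{K-2}(u\cdot\phi)^2\,d\mu,\ \operatorname*{ess\,sup}_\mu\sigma^K\Big\}.$$

Note that $\lambda(aV)=a^K\lambda(V)$ for $a>0$. For a fixed design the second term is at most the first.

FANO'S LEMMA [Ibragimov and Khas'minskii (1981)]. *A rule for choosing among $k\ge3$ laws $Q_i$ has average error probability at least $1-(k^{-2}\sum_{i,j}D(Q_i,Q_j)+\log2)/\log(k-1)$.*

FÖLLMER'S THEOREM [Lehec (2013)]. *Let $\gamma$ be the standard normal law on $R^m$. If $W$ is a Brownian motion and $b$ an adapted drift, the law $\nu$ of $W_1+\int_0^1b_y\,dy$ satisfies $D(\nu,\gamma)\le\frac12E\int_0^1|b_y|^2dy$. Every $\nu$ with $D(\nu,\gamma)<\infty$ has such a representation with equality.*

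TALAGRAND'S THEOREM [Talagrand (1987)]. *If $\log Ee^{e\cdot\chi}\le\eta|e|^2/2$ for all $e\in R^m$, and $\xi$ has law $\gamma$, then $E\|\chi\|\le C\eta^{1/2}E\|\xi\|$ for every seminorm, with $C$ absolute.*

Given a prior, let $\theta'$ be an independent draw from the posterior. By the triangle inequality,
$$E\big[\rho(\theta,\theta')1\{\theta,\theta'\in\Theta\}\big]\le2R_n.\tag{1}$$
Let $R_n'$ be the supremum of $E\rho(\theta,\theta')$ over finitely supported priors on $\Theta$. Call $\Theta$ *totally bounded* if it is so for the sum of $\rho$ and the uniform distance. In that case, under (H),
$$R_n'/2\le R_n\le R_n'.\tag{2}$$
For the upper bound, apply the minimax theorem on a finite net, with estimators taking values in the net. Then refine the net, using that (H) makes the law of the sample uniformly continuous in variation.

DEFINITION. Write $\operatorname{mmse}(F|Y)=E\operatorname{Var}(F|Y)$. An observation $\tilde Y$ of a parameter *dominates* an observation $Y$ if $\operatorname{mmse}(F|\tilde Y)\le\operatorname{mmse}(F|Y)$ for every prior and every $F\in L_2$ that is conditionally independent of the observations given the parameter.

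Domination passes to conditionally independent samples: replace one observation at a time, conditioning on the design and on all the others. It also orders Kullback informations between mixtures. Indeed, let $F$ be Bernoulli$(a)$ and let it select one of two priors, under which the observation has densities $p_0$ and $p_1$. Then $\operatorname{Var}E(F|Y)=a^2(1-a)^2\chi_a$, where
$$\chi_a=\int\frac{(p_1-p_0)^2}{ap_1+(1-a)p_0},\qquad\text{and}\qquad D(p_1,p_0)=\int_0^1(1-a)\chi_a\,da.$$

DEFINITION. Let $s_j=2^{1-j}s_1$ and $Z_j=t+s_j\zeta_j$ for $j\ge1$, with the $\zeta_j$ independent and identically distributed. Let $J\in\{1,2,\dots,\infty\}$ be independent of them. The observation $(J,(Z_j)_{j\le J})$ of $t$ is a *ladder*.

LEMMA 1. *Let $0<K<2$. Assume either* (H) *with $\zeta_j$ of density $f_0$, or* (D) *with $\zeta_j$ standard normal. There is $c_1$ such that the ladder dominates $Y\sim P_{x,t}$ whenever*
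$$\sum_{j\ge1}s_j^K/P(J>j)\le c_1.\tag{3}$$

PROOF. Drop $x$ from the notation and let $T$ be the random parameter. We may assume that $F$ is a centered function of $T$. Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_j$, with $\mathcal F_0$ trivial, and put
$$\Delta_j=E(F|\mathcal F_{j+1})-E(F|\mathcal F_j),\qquad p_j=P(J>j).$$
Since $Z_j\to T$, we have $F=\sum_{j\ge0}\Delta_j$. The variance of $F$ explained by the ladder is $\sum p_jE\Delta_j^2$.

Put $W=E(F|Y)$, $G(t)=E(W|T=t)$ and $v(t)=E(W^2|T=t)$. Suppose that
$$E\operatorname{Var}(G(T)|\mathcal F_j)\le a_jEW^2.\tag{4}$$
Then $EW^2=\sum_jE[G(T)\Delta_j]\le\|W\|_2\sum_ja_j^{1/2}\|\Delta_j\|_2$. Hence
$$EW^2\le\Big(\sum_ja_j/p_j\Big)\sum_jp_jE\Delta_j^2,$$
and it suffices to have $\sum a_j/p_j\le1$.

The left side of (4) equals $\frac12E(G(T)-G(T'))^2$, where $T'$ is a conditionally independent copy of $T$ given $\mathcal F_j$. For $\Lambda\ge1$, the Cauchy–Schwarz inequality gives
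$$(G(t)-G(t'))^2\le\big(v(t)+\Lambda v(t')\big)\int\frac{(dP_t-dP_{t'})^2}{dP_t+\Lambda\,dP_{t'}}.\tag{5}$$

In the first case take $\Lambda=1$. The integral is at most $2h^2(P_t,P_{t'})$, and $|T-T'|\le2\pi s_j$. So $a_j=Cs_j^K$ will do for $j\ge1$. Adjoin $Z_1$ to $Y$, which can only decrease the mmse, and run the argument conditionally on $Z_1$. The term $j=0$ is then absent, and (3) suffices.

In the second case we use
$$\frac{(z-1)^2}{z+\Lambda}\le C\,\frac{z\log z-z+1}{1+\log\Lambda},\qquad z\ge0,\ \Lambda\ge1.$$
This holds because $z\log z-z+1\ge c(z-1)^2(1+\log_+z)/(1+z)$ and $(1+\log u)/u$ decreases on $[1,\infty)$. The integral in (5) is therefore at most $C|t-t'|^K/(1+\log\Lambda)$.

Let $j\ge1$. By symmetry we may restrict to the event $|T-Z_j|\le|T'-Z_j|$, at the cost of a factor 2. The variable $\zeta'=(Z_j-T')/s_j$ is standard normal and independent of $T'$, and on this event $|T-T'|\le2s_j|\zeta'|$. Take $\Lambda=\exp(\zeta'^2/4)$. Since $K\le2$, the integral in (5) is at most $Cs_j^K$. Also $E[\Lambda v(T')]=\sqrt2\,EW^2$. So again $a_j=Cs_j^K$.

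It remains to treat $j=0$. The squared maximal correlation of $T$ and $Y$ is at most the largest variation distance between two laws $P_t$ [Polyanskiy and Wu (2017)]. By (D) and the inequality of Bretagnolle and Huber (1979), that distance is at most $a_0=1-\frac12\exp(-2^KA)$. As $a_0<1$ and $p_0=1$, (3) suffices for small $c_1$. □

We now choose the ladders. Let $U$ be uniform on $(0,1)$ and $\Psi(z)=\max\{z^{K-\delta},z^{K+\delta}\}$. At a point where $\sigma=\sigma(x)>0$, put $w=B\sigma^K$ and define $s_1$ by $w\Psi(s_1/\sigma)=1$. Let $J$ be the largest $j$ with $U\le w\Psi(s_j/\sigma)$. For $K+\delta\le2$,
$$s_j^K/P(J>j)\le4B^{-1}\min\{(s_j/\sigma)^\delta,(s_j/\sigma)^{-\delta}\}.$$
Two choices of $\delta$ and $B$ give (3).

*Type I*, for $1<K<2$. Take $\delta=\frac12\min\{K-1,2-K\}$ and $B$ a large constant.

*Type II*, for $0<K<2$. Take $\delta=0$, so that $\sigma$ cancels, $s_1^{-K}=B$ and $P(J>j)=2^{-jK}$. Then reset $J=\infty$ when $U\le n^{-2}$. The sum in (3) is now at most $CB^{-1}\log n$, and we take $B$ a large multiple of $\log n$.

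The next lemma is the source of the gain.

LEMMA 2. *Let $\mathcal N$ be a Poisson process of points $(x,y)$, $0<y\le1$, with finite intensity $\nu(dx)\,dy$. Let $v(x)$ be unit vectors in $R^m$ such that $\int(e\cdot v)^2d\nu\le\lambda_0|e|^2$ for all $e$, where $\lambda_0\le1$. For $b\in L_2(\nu)$ put $\beta=\int b^2d\nu$ and $b_u=b-u\cdot v$. There is a vector $u$, depending on $\mathcal N$, such that $E|u|^2\le\beta$ and, for every function $\bar\tau\ge0$,*
$$E\sum_{(x,y)\in\mathcal N}\bar\tau(y)\,b_u(x)^2\le16\lambda_0\beta\int_0^1y\bar\tau(y)\,dy.$$

PROOF. Visit the points in order of decreasing $y$. At $(x,y)$ replace the current vector $u$ by $u^+=u+b_u(x)v(x)$. For any $u^0$,
$$u^+-u^0=(I-vv^T)(u-u^0)+b_{u^0}(x)v,$$
and the two terms are orthogonal. Thus $|u^+-u^0|^2\le|u-u^0|^2+b_{u^0}(x)^2$. Consequently, a run from $u^0$ through an interval of length $y$ has
$$\text{expected squared displacement}\le y\int b_{u^0}^2\,d\nu.\tag{6}$$

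Start from 0. Let $u_y$ be the state after the points above $y$, and $u$ the final state. By (6), $E|u_y|^2\le\beta$ and $E|u|^2\le\beta$. Hence $E\int b_{u_y}^2d\nu\le4\beta$, and by (6) again $E|u-u_y|^2\le4y\beta$.

Insert an extra point $(x,y)$ and write $v=v(x)$. The final state becomes $u+b_{u_y}(x)\Pi_yv$. Here $\Pi_y$ is the ordered product of the projections $I-v(x')v(x')^T$ over the points below $y$; it is independent of $u_y$. The final residual at $x$ is
$$v\cdot(u_y-u)+b_{u_y}(x)\,v\cdot(v-\Pi_yv).$$
Applying (6) with $b=0$ and $u^0=v$ gives $E|v-\Pi_yv|^2\le y\lambda_0$. The expected square of the residual, integrated against $\nu(dx)$, is therefore at most $8\lambda_0y\beta+8\lambda_0y\beta$. Mecke's formula, which expresses an expected sum over $\mathcal N$ as an integral over the inserted point [Last and Penrose (2018)], completes the proof. □

From now on, except in Theorem 3, we use Type I ladders when $K>1$ and Type II ladders when $K=1$. Put $L=1$ in the first case and $L=\log n$ in the second. The $i$th ladder is built from its own $U_i$. Its precision is $\tau_i=\sum_{j\le J_i}s_{ij}^{-2}$, with $\tau_i=0$ if $J_i=\infty$.

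PROPOSITION 1. *Let $1\le K<2$, $\lambda=\lambda(V)\le1/(2B)$ and $\mathcal E\subset\{\sigma>0\}$, and let $g$ be a bounded function. There is a random vector $u$, depending on the $(X_i,U_i)$ and on auxiliary randomization, such that*
$$\begin{aligned}E\Big[|u|^2+\sum_{X_i\in\mathcal E}\tau_i(g-u\cdot\phi)^2(X_i)&+\sum_{X_i\notin\mathcal E}\sigma^{K-2}(u\cdot\phi)^2(X_i)\Big]\\&\le CB(1+B\lambda L)\int_{\mathcal E}\sigma^{K-2}g^2\,d\mu.\end{aligned}$$
*Terms with $\sigma(X_i)=0$ are read as zero.*

PROOF. For $X_i\in\mathcal E$ put $y_i=U_i/w(X_i)$. By construction $\sigma(X_i)^2\tau_i\le\bar\tau(y_i)$, where $\bar\tau(y)=2\Psi^{-1}(y)^{-2}$. When $K=1$ we may set $\bar\tau=0$ on $(0,n^{-2}]$, because $w\le1/2$. When $K>1$ we have $1<K-\delta<K+\delta<2$. In both cases
$$\int_0^1y\bar\tau(y)\,dy\le CL,\qquad\int_1^\infty\bar\tau(y)\,dy\le C.$$

Call $i$ active if $X_i\in\mathcal E$ and $y_i\le1$. On this event $(X_i,y_i)$ has the subprobability law $w(x)1_{\mathcal E}(x)P(X_i\in dx)\,dy$, of mass $p_i\le1/2$. Take a Poisson process $\mathcal N_i$ with twice this intensity. Independently, take a pair $(X_i',U_i')$ distributed as $(X_i,U_i)$ given that $i$ is inactive.

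Since $1-e^{-2p_i}\ge p_i$, the $i$th pair can be generated as follows. If $\mathcal N_i$ is nonempty, then with probability $p_i/(1-e^{-2p_i})$ choose one of its points uniformly. In all other cases use $(X_i',U_i')$.

Apply Lemma 2 to the superposition of the $\mathcal N_i$, with
$$\nu=2w1_{\mathcal E}\,\mu,\quad v=\phi/\sigma,\quad b=g/\sigma,\quad\lambda_0=2B\lambda,\quad\beta=2B\int_{\mathcal E}\sigma^{K-2}g^2d\mu.$$
Then $E|u|^2\le\beta$, and the active indices contribute at most $C\lambda_0L\beta$. The pairs $(X_i',U_i')$ are independent of $u$, and their laws are at most twice those of the $(X_i,U_i)$. So the inactive indices in $\mathcal E$ contribute at most $E\int b_u^2\,d\nu\int_1^\infty\bar\tau\le C\beta$. The indices outside $\mathcal E$ contribute at most $2\lambda E|u|^2\le C\beta$. □

DEFINITION. Let $\bar P_\theta$ be the law of the sample when the regression type function is $\theta+V$. The *effective information* of a function $g$ is
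$$\mathcal K_V(g)=\int\min\{|g|^K,\ \sigma^{K-2}g^2\}\,d\mu,$$
where the integrand is $|g|^K$ at points with $\sigma=0$.

THEOREM 1. *Assume* (D) *with $1<K<2$. Let $V$ be a normal perturbation with $\lambda(V)\le c_0$. Then, for all bounded functions $\theta,\theta'$,*
$$D(\bar P_\theta,\bar P_{\theta'})\le C\,\mathcal K_V(\theta-\theta').\tag{7}$$
*Further, let $\Theta_n$ be a set of $k\ge3$ bounded functions, and let $\mathcal V\subset R^m$ satisfy $P(\xi\in\mathcal V)\ge1-\alpha$. Suppose that the sets $\{\theta+z\cdot\phi:z\in\mathcal V\}$, $\theta\in\Theta_n$, lie in $\Theta$ and are at mutual $\rho$-distance at least $a$. Then*
$$R_n\ge\frac a2\left[1-\alpha-\frac{Ck^{-2}\sum_{\theta,\theta'\in\Theta_n}\mathcal K_V(\theta-\theta')+\log2}{\log(k-1)}\right].\tag{8}$$

PROOF. Put $g=\theta-\theta'$ and $\mathcal E=\{|g|<\sigma\}$. Replace each response with $X_i\in\mathcal E$ by its normal ladder. By Lemma 1 this can only increase the left side of (7). Reveal also the $U_i$ and the vector $u$ of Proposition 1, whose joint law with the design does not depend on the parameter.

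Given these, write the second hypothesis as $\theta'+(\xi+u)\cdot\phi$ with $\xi\sim N(-u,I)$. For the same value of $\xi$, the two regression type functions differ by $g-u\cdot\phi$. The chain rule, applied to $\xi$ and the observations, bounds the conditional Kullback information by
$$\tfrac12|u|^2+\tfrac12\sum_{X_i\in\mathcal E}\tau_i(g-u\cdot\phi)^2(X_i)+A\sum_{X_i\notin\mathcal E}|g-u\cdot\phi|^K(X_i).$$
Outside $\mathcal E$ we have $\sigma\le|g|$, and $|u\cdot\phi|^K\le\sigma^K+\sigma^{K-2}(u\cdot\phi)^2$. Hence
$$|g-u\cdot\phi|^K\le4|g|^K+2\sigma^{K-2}(u\cdot\phi)^2.$$
Taking expectations and using Proposition 1 gives (7).

Given an estimator $\hat T$, guess the element of $\Theta_n$ whose set is nearest to $\hat T$. If $\xi\in\mathcal V$ and the guess is wrong, the loss is at least $a/2$. Fano's lemma for the laws $\bar P_\theta$ gives (8). □

REMARK 1. For $V=0$, (8) is Theorem 1 of Yatracos (1988), with the informations bounded through (D). For other $V$, the charge at each point where $|g|<\sigma$ is multiplied by $(|g|/\sigma)^{2-K}$.

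The perturbation is also hard to estimate in its own right. Put $\ell_n=1$ if $K>1$ and $\ell_n=(\log n)^{3/2}$ if $K=1$. Below, $\mathcal L$ is any linear map into a space $L_r(Q)$, with $Q$ $\sigma$-finite, and $|\mathcal L\phi|$ is the function $(\sum_k(\mathcal L\phi_k)^2)^{1/2}$.

THEOREM 2. *Suppose that $\lambda(V)\le c_0/\ell_n$, and that $P(\theta_0+V\in\Theta)\ge1-\alpha_0$ for some function $\theta_0$.*

(a) *Assume* (D) *with $1<K<2$, and let $V$ be normal. If $\rho$ is given by any seminorm, then $R_n\ge cE\|V\|$.*

(b) *Assume* (H) *with $1\le K<2$. If $\rho(\theta,\theta')=\|\mathcal L(\theta-\theta')\|_r$ with $1\le r<\infty$, then $R_n\ge c\,\big\||\mathcal L\phi|\big\|_r$.*

PROOF. Use the prior $\theta_0+V$. Responses at points with $\sigma=0$ are independent of $\xi$. Replace all the others by ladders, and put
$$M=\sum_i\tau_i\phi(X_i)\phi(X_i)^T,\qquad N=M(I+M)^{-1}.$$
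We have $e^TNe=\min_u\{|u|^2+(e-u)^TM(e-u)\}$. Proposition 1 with $g=e\cdot\phi$ and $\mathcal E=\{\sigma>0\}$ therefore gives
$$EN\preceq CB\lambda(1+B\lambda L)I\preceq\eta I.\tag{9}$$
The constant $\eta$ is as small as we please if $c_0$ is small. Let $\xi'$ be an independent posterior draw given the original sample.

(a) Given the design and the $U_i$, the normal ladders are equivalent to $N^{1/2}\xi+(I-N)^{1/2}Z$, with $Z$ standard normal. Give $\xi$ a law $\nu$ in place of $\gamma$, and represent it by Föllmer's drift $b$, independently of $N$. The observation is then the endpoint of a Brownian motion with drift $N^{1/2}b$. Its information relative to $\gamma$ is at most $\frac12E\int b_y^TNb_y\,dy$. By (9) and domination, the laws of the original sample under $\nu$ and under $\gamma$ have Kullback information at most $\eta D(\nu,\gamma)$.

We dualize this inequality, as in Ahlswede and Gács (1976). Under $\gamma$, put $\hat\xi=E(\xi|\text{sample})$ and $\chi=E(\hat\xi|\xi)$. The variational formula for $D$ and Jensen's inequality give
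$$E_\nu(e\cdot\chi)\le\eta D(\nu,\gamma)+\log Ee^{e\cdot\hat\xi}\le\eta D(\nu,\gamma)+|e|^2/2.$$
Taking the supremum over $\nu$ and replacing $e$ by $\eta e$, we get $\log Ee^{e\cdot\chi}\le\eta|e|^2/2$.

Write $\|z\|$ for $\|z\cdot\phi\|$. By Jensen's inequality, used twice, and Talagrand's theorem,
$$E\|\xi-\xi'\|\ge E\|\xi-\hat\xi\|\ge E\|\xi-\chi\|\ge(1-C\eta^{1/2})E\|\xi\|\ge\tfrac12E\|\xi\|.$$
Gaussian moments are equivalent, so $E\|\xi-\xi'\|^2\le C(E\|\xi\|)^2$. The event that one of the two draws falls outside $\Theta$ thus contributes at most $C\alpha_0^{1/2}E\|\xi\|$. Now use (1).

(b) With probability at least $1-1/n$ all the $J_i$ are finite. Given the design and such $U_i$, the ladders form a location model with Fisher information $M$, and the prior has Fisher information $I$. The van Trees inequality [Gill and Levit (1995)] bounds the conditional mmse of $e\cdot\xi$ from below by $e^T(I+M)^{-1}e=e^T(I-N)e$. By (9) and domination,
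$$\operatorname{mmse}(e\cdot\xi|\text{sample})\ge(1-n^{-1}-\eta)|e|^2\ge|e|^2/2.$$
Thus $\Delta=e\cdot(\xi-\xi')$ satisfies $E\Delta^2\ge|e|^2$, and also $E\Delta^4\le C|e|^4$. For small $\alpha_0$, Hölder's inequality gives
$$E\big[|\Delta|\,1\{\text{both draws lie in }\Theta\}\big]\ge c|e|.$$
Apply this with $e=\mathcal L\phi(z)$ for each $z$, and use Minkowski's integral inequality and (1). □

We next ask how much more could be deduced from (H). Let $P^*$ be the Type II ladder with density $f_0$, without the resetting to $J=\infty$. Say that $\rho$ is of negative type if it is the square of a Hilbertian pseudometric. The $L_r$ distances, $1\le r\le2$, are of negative type.

THEOREM 3. *Let $0<K<2$, let $\Theta$ be any totally bounded class, and let $\rho$ be of negative type. For every design and every family $P$ satisfying* (H),
$$R_n(P)\ge\tfrac13R_n(P^*).$$
*The family $P^*$ itself satisfies* (H), *with $C\log n$ in place of $A$.*

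PROOF. Given $J$, two ladders whose parameters differ by $t$ have $h^2\le\min\{2,t^2s_J^{-2}\}$. Since $P(s_J\le s)\le Bs^K$ and $K<2$, the expectation is at most $CB|t|^K$. This is the last assertion.

For a finitely supported prior, $E\rho(\theta,\theta')$ is twice the sum of the mmse's of the coordinates of the Hilbert embedding. By Lemma 1 it does not increase when the responses are replaced by Type II ladders. With probability at least $1-1/n$ no ladder is reset. Given this event, the $J_i$ are independent and stochastically smaller than under $P^*$, and the mmse is nonincreasing in each $J_i$. Hence $R_n'(P)\ge(1-1/n)R_n'(P^*)$, and (2) completes the proof. □

Upper bounds need a condition in the opposite direction. Suppose that for $|t_0|\le1$ and $0<s\le1$ there are jointly measurable statistics $G=G_{x,t_0,s}(Y)$ with one of the following properties under $P_{x,t}$, $|t|\le1$:

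(U) $\;EG=t-t_0$ and $EG^2\le A'\{s^{2-K}+s^{-K}(t-t_0)^2\}$;

(L) $\;$whenever $|t-t_0|\le s$, we have $EG=t-t_0$, $EG^2\le A's^{2-K}$ and $|G|\le A's^{1-K}$.

Condition (U) extends to all real $t_0$, with $A'+1$ in place of $A'$: project $t_0$ on $[-1,1]$ and add the difference to $G$. Constants in upper bounds may depend on $A'$.

DEFINITION. Consider the vectors $\phi=\Omega\psi$, where $\psi=(\pi_l^{1/2}\theta_l)_{l\le m}$, the $\theta_l$ belong to $\Theta$, $\pi$ is a probability vector and $\Omega$ is a matrix of operator norm at most 1. Let $\Gamma_n$ be the supremum of $\||\mathcal L\phi|\|_r$ over all such $\phi$ with $\lambda(\xi\cdot\phi)\le1$.

THEOREM 4. *Let the $X_i$ have a common law $P_X$. Let $\rho(\theta,\theta')=\|\mathcal L(\theta-\theta')\|_r$ with $1\le r\le2$, and let $\Theta$ be totally bounded. Assume* (H) *with $1\le K<2$.*

(a) *Under* (U), $R_n\le C\Gamma_n$.

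(b) *Suppose that $\Theta$ is convex and symmetric, and that for some $\kappa\ge1$ its gauge satisfies $E\|\sum\xi_l\theta_l\|_\Theta\le\kappa(\sum\|\theta_l\|_\Theta^2)^{1/2}$ for all finite sums with standard normal $\xi_l$. Then $R_n\ge c\,\Gamma_n/(\kappa\ell_n)$.*

*In particular, for ellipsoids, where $\kappa=1$, and for $1<K<2$,* (H) *and* (U) *imply $R_n\asymp\Gamma_n$ uniformly in $\Theta$, $P_X$ and $\mathcal L$.*

PROOF. For (b), note that $\Omega^T\xi$ has covariance at most $I$, so that $E\|\xi\cdot\phi\|_\Theta\le E\|\xi\cdot\psi\|_\Theta\le\kappa$. By Markov's inequality, Theorem 2(b) applies to $V=c(\kappa\ell_n)^{-1}\xi\cdot\phi$.

For (a), by (1) and (2) in their Bayesian form it is enough to bound the Bayes risk of a prior with masses $\pi_l>0$ at finitely many $\theta_l$. Write $\theta=\vartheta\cdot\psi$, where $\vartheta$ equals $\pi_l^{-1/2}$ times the $l$th unit vector with probability $\pi_l$. Then $E\vartheta\vartheta^T=I$ and $|\psi|\le1$.

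We construct a filter of Kalman type. Let $\gamma=1/(2A'+2)$ and $\Sigma_0=I$, and put
$$\sigma_i^2=\psi^T\Sigma_i\psi,\qquad H_i=\int_{\psi\ne0}\sigma_i^{K-2}\psi\psi^TdP_X,\qquad\Sigma_{i+1}^{-1}=\Sigma_i^{-1}+\gamma H_i.$$
Suppose that $\hat\vartheta_i$ uses the first $i$ observations and that its error has second moment matrix $\Sigma_i$. This holds for $\hat\vartheta_0=0$. Let $(X,Y)$ be the next observation, and evaluate $G$ at $t_0=\hat\vartheta_i\cdot\psi(X)$ and $s=\sigma_i(X)$. Add
$$\gamma\,\Sigma_i\psi(X)\,\sigma_i(X)^{K-2}G$$
to $\hat\vartheta_i$, or nothing if $\psi(X)=0$.

Given $X$, the mean square of $\theta(X)-t_0$ is $\sigma_i(X)^2$. So (U) gives $E(G^2|X)\le\gamma^{-1}\sigma_i(X)^{2-K}$. The new error has second moment matrix at most
$$\Sigma_i-2\gamma\Sigma_iH_i\Sigma_i+\gamma\Sigma_iH_i\Sigma_i\preceq\Sigma_{i+1}.$$
Adding independent centered normal noise makes it exactly $\Sigma_{i+1}$. This defines $\hat\vartheta_{i+1}$.

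Let $\lambda_i$ be the least number with $H_i\preceq\lambda_i\Sigma_i^{-1}$. Then $\lambda_0\le\operatorname{tr}H_0\le1$, and we may assume $H_0\ne0$. From $\Sigma_{i+1}^{-1}\preceq(1+\gamma\lambda_i)\Sigma_i^{-1}$ we get $H_{i+1}\preceq(1+\gamma\lambda_i)^{1-K/2}H_i$. Also $\Sigma_{i+1}^{-1}\succeq(\lambda_i^{-1}+\gamma)H_i$. Therefore
$$\lambda_{i+1}^{-1}\ge\lambda_i^{-1}(1+\gamma\lambda_i)^{K/2}\ge\lambda_i^{-1}+\gamma/3,$$
and $n\lambda_n\le3/\gamma$. The vector $\phi=\Sigma_n^{1/2}\psi$ thus has $\lambda(\xi\cdot\phi)\le C$, so $c\phi$ is among those defining $\Gamma_n$. Since $r\le2$, Jensen's inequality bounds the Bayes risk of $\hat\vartheta_n\cdot\psi$ by $\||\mathcal L\phi|\|_r\le C\Gamma_n$. □

We apply these results to smooth functions. Let $\mathcal H(q,d)$ consist of the functions on $[0,1]^d$ whose Hölder norm of order $q>0$ is at most $1/2$. Let the design points $(x,z)$ be independent and uniform on $[0,1]^d\times[0,1]^{d'}$.

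The *additive model* is $\theta=\theta_1(x)+\theta_2(z)$, where $\theta_1\in\mathcal H(q,d)$, $\theta_2\in\mathcal H(q',d')$, $\int\theta_2=0$ and $q'/d'>q/d$. The *partially linear model* has $d'=1$ and $\theta_2=\beta(z-\frac12)$ with $|\beta|\le1$. Put
$$n^*=n^{(2q+d)/(Kq+d)}.$$
Consider the following targets, with $L_r$ loss, $1\le r\le2$, for functions and absolute error for numbers.

| | Target | Rate $\varepsilon_n$ |
|---|---|---|
| (i) | $\theta$, additive model | $(n^*)^{-q/(2q+d)}=n^{-q/(Kq+d)}$ |
| (ii) | $\theta_2$, additive model | $(n^*)^{-q'/(2q'+d')}$ |
| (iii) | $\beta$, partially linear model | $(n^*)^{-1/2}$ |
| (iv) | $\int\theta$, either model | $(n^*)^{-1/2}$ |

Each is the rate of the regular problem with $n^*$ observations.

COROLLARY 1. *Assume* (H) *with $1\le K<2$. In each case $R_n\ge c\,\varepsilon_n/\ell_n$. If* (U) *holds, then $R_n\le C\varepsilon_n$. If* (L) *holds, then $R_n\le C\varepsilon_n(\log n)^{1/2}$. The constants may also depend on $q,d,q',d'$.*

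PROOF. Put $b=n^{-1/(Kq+d)}$ and $\varepsilon=b^q$, so that $n^*=n\varepsilon^{K-2}=(\varepsilon^2b^d)^{-1}$. Let $\chi\ge0$ be smooth, supported in $[-1,1]^d$ and equal to 1 on $[-\frac12,\frac12]^d$. Include in $\phi$ the functions $\varepsilon\chi(x/b-k)$, $k\in Z^d$, that do not vanish on the cube.

In case (ii), include also disjointly supported smooth bumps in $z$ of mean zero, width $b'\asymp(n^*)^{-1/(2q'+d')}$ and height $b'^{q'}$, one in each cell of a grid. In case (iii), include $(n^*)^{-1/2}(z-\frac12)$.

Then $\varepsilon\le\sigma\le C\varepsilon$ everywhere. Bounded overlap gives $\int(u\cdot\phi)^2dP_X\le C|u|^2/n^*$. Hence $\lambda(\xi\cdot\phi)\le C$. With $\xi_k$ of density $f_0$, the perturbation $c\ell_n^{-1}\xi\cdot\phi$ always lies in $\Theta$. In each case $\||\mathcal L\phi|\|_r\ge c\varepsilon_n$, and Theorem 2(b) gives the lower bound.

For the upper bounds, project on piecewise polynomials of mesh $b$, where $b$ is now arbitrary. This shows that $\theta_1(x)$ equals $\int k\theta\,dP_X$ plus a linear remainder bounded on $\Theta$ by $Cb^q$, for a kernel $k$ with $\|k\|_2^2+\|k\|_\infty\le Cb^{-d}$. The same holds for $\theta_2(z)$ with $q',d'$. The numbers $\beta$ and $\int\theta$ have bounded kernels and no remainder.

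Assume (U), and take $\phi$ as in the definition of $\Gamma_n$. Put $\bar\sigma=\sup\sigma$ and $\omega=\bar\sigma^{2-K}/n$. Since $\lambda\le1$, the Cauchy–Schwarz inequality gives $|\int k\phi\,dP_X|^2\le\omega\|k\|_2^2$. A linear functional bounded by a number on $\Theta$ maps $\phi$ to a vector whose length is at most that number. Optimizing the mesh, we see that the $x$-component of $\phi$ has length at most $C\omega^{q/(2q+d)}$. The $z$-component has length at most $C\omega^{q'/(2q'+d')}$, or $C\omega^{1/2}$ in the partially linear model. Hence $\bar\sigma\le C\omega^{q/(2q+d)}$, which gives $\bar\sigma\le C\varepsilon$ and $\omega\le C/n^*$. The same bounds now show that $\Gamma_n\le C\varepsilon_n$, and Theorem 4(a) applies.

Assume (L). We correct a pilot estimate, as in the boundary problems cited in the Introduction. Suppose that $|\hat\theta|\le1$ and $\|\hat\theta-\theta\|_\infty\le s$, which is true for $\hat\theta=0$ and $s=1$. From $n'$ new observations, estimate $\int k\theta\,dP_X$ without bias by
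$$\int k\hat\theta\,dP_X+\frac1{n'}\sum k(X_i)\,G_{X_i,\hat\theta(X_i),s}(Y_i).\tag{10}$$
Choose meshes that make the remainders at most $s/8$, and take $n'=Cs^{-K-d/q}\log n$. Apply Bernstein's inequality to the coefficients of the piecewise polynomials. With probability at least $1-n^{-3}$, the new estimate, truncated to $[-1,1]$, has uniform error at most $s/2$.

The sizes $n'$ grow geometrically, so half the sample brings $s$ down to $C(\log n/n)^{q/(Kq+d)}$. With the other half, (10) has variance at most $C\|k\|_2^2\log n/n^*$. Optimizing the mesh gives the stated bound. After truncation, the event that a pilot step fails contributes $O(n^{-2})$. □

EXAMPLE 1. Let $Y=(S,t+S\zeta)$, where $P(S\le s)=s^K$ on $[0,1]$ and $\zeta$ is independent of $S$, with density proportional to $(1+y^2)^{-2}$. A shift by $t$ has Kullback information at most $CE\log(1+t^2/S^2)\le C|t|^K$, so (D) holds for $0<K<2$. Condition (U) holds with $G=s^{-K}1\{S\le s\}(t+S\zeta-t_0)$. Thus, for $1<K<2$, the bounds in Theorem 4 and Corollary 1 are exact for a family satisfying Yatracos' own condition.

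EXAMPLE 2. Take additive errors with density $c_K(4-|y|)_+^{K-1}$, $1\le K<2$. They are uniform when $K=1$. Condition (H) is classical [Ibragimov and Khas'minskii (1981), Chapter VI].

To check (U), translate so that $t_0=0$ and $|t|\le2$. Let $I^a$ denote Riemann–Liouville integration from $-\infty$, and put $\varphi=(2s)^{-1}1_{[-s,s]}$. Define
$$G_+(4+y)=\frac{I^{2-K}\varphi(y)}{c_K\Gamma(K)},\qquad G=G_+(Y)-G_+(-Y).$$
Then $EG=I^2\varphi(t)-I^2\varphi(-t)=t$. Moreover $|G|\le Cs^{1-K}$ and $P(G\ne0)\le C(s+|t|)^K$, which gives (U).

EXAMPLE 3. Gamma errors of shape $1\le K<2$ satisfy (H). Errors with density proportional to $\exp(-|y|^{(K-1)/2})$, $1<K<2$, satisfy (D) [Prakasa Rao (1968)]. Both satisfy (L).

To see this, take $t_0=0$. Let $\chi$ be smooth, supported in $[-2,2]$ and equal to the identity on $[-1,1]$. Define $G$ by Fourier deconvolution so that $EG=s\chi(t/s)$. If the characteristic function of the errors has modulus at least $c(1+|\omega|)^{-a}$, then $\|G\|_\infty\le Cs^{1-a}$ and $\|G\|_2^2\le Cs^{3-2a}$.

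For the second family the characteristic function is a multiple of a symmetric stable density. So $a=(K+1)/2$, and (L) follows because the error density is bounded. For the first family $a=K$. There $G(y)$ is the mean of $(1-\partial)^2[s\chi(\cdot/s)]$ at $y$ plus a gamma variable of shape $2-K$. It vanishes for $y\ge2s$, so $EG^2\le Cs^{2-2K}s^K$ when $|t|\le s$.

REMARK 2. No choice of finite subset in Yatracos' theorem gives these rates. Suppose that $D(P_{x,s},P_{x,t})\ge c|s-t|^K$, as in the examples. In cases (ii)–(iv), regard the target as a function on the design space. By Jensen's inequality its $L_K$ norm is at most $2\|\theta\|_K$. His bound is therefore at most the corresponding bound for the model containing the target alone, with the family of Example 1 and $\lfloor cn\rfloor$ observations. That bound is at most the minimax risk of this smaller model. By the argument under (U) above, this risk is $O(n^{-q'/(Kq'+d')})$ in case (ii) and $O(n^{-1/K})$ in cases (iii) and (iv). Since $K<2$, both are smaller than $\varepsilon_n$ by a power of $n$. In case (i) his rate is already optimal.

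REMARK 3. Theorem 1 allows $\theta_2$ to range over any class of centered functions bounded by $1/2$, with any distance. Take the bumps in $x$ from the proof of Corollary 1, with normal coefficients, and multiply them by $c(\log n)^{-1/2}$. Then $V\in\mathcal H(q,d)$ with probability at least $1-1/n$, and
$$\mathcal K_V(g)\le Cn^*(\log n)^{1/2}\int g^2dP_X.$$
So (8) yields, for $\theta_2$, Fano's bound for Gaussian regression with $Cn^*(\log n)^{1/2}$ observations, apart from the term $\alpha=1/n$.

REMARK 4. The restriction $K>1$ in the bounds without logarithms cannot be removed. Take $n$ fixed design points arranged in pairs, and let $\theta$ equal $\gamma_k\pm\beta$ on the $k$th pair, with $|\gamma_k|,|\beta|\le1/2$. Let $\phi$ consist of $c$ times the indicators of the pairs and the function $\pm cn^{-1/2}$. Then $\lambda\le Cc^K$, and Theorem 2(b) gives the lower bound $cn^{-1/2}$ for $\beta$ when $K>1$.

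In the family of Example 1, the difference within a pair has conditional precision proportional to $(S^2+S'^2)^{-1}$. Its mean is infinite when $K\le1$. By the law of large numbers, weighted least squares then has error $o(n^{-1/2})$. So some unbounded factor $\ell_n$ is needed at $K=1$; we do not claim that the exponent $3/2$ is the best. For $K<1$ we have only the comparison of Theorem 3.
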